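# What Are the Extra Groups Worth? A Sharp Law for the Group Sparse Additive Machine under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The group sparse additive machine (GroupSAM) is meant to find the informative groups of variables and add up their evidence. We ask how much it gains by using more than one group when the labels are noisy. For $d$ independent groups and labels flipped with probability $(1-t)/2$, we determine the largest possible gain in hinge risk up to a universal constant, for all $d\ge2$ and $t\le1/7$. The gain has four regimes. Its order is $t^{d/(d-1)}$ for fixed $d$, and it saturates at $t/\sqrt{\log(1/t)}$, below the scale $t$ of a single informative group. As a result, a group with a fixed lead takes over the classifier as the noise grows, however many other groups are relevant. For categorical groups we also find a band of model sizes that regularization skips: with generic weights, GroupSAM selects either at most two groups or at least of order $\log(1/t)$ groups.

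## 1 Introduction

Additive classifiers score each group of variables separately and predict with the sign of the total. They are attractive because the components can be read one at a time while the sum pools their evidence. The hinge loss is a common way to fit them, as in the additive-kernel support vector machine (SVM) [3], the sparse additive machine [2], and the GroupSAM of Chen, Wang, Deng and Huang [1].

The theory of these methods shows that the fitted function approaches the best additive hinge risk. It does not say whether a function with that risk pools any evidence. Under label noise the hinge loss charges for every excursion of the score outside $[-1,1]$, so the groups compete for one interval. This paper measures the outcome of that competition. The contributions are as follows.

- **A sharp law.** We find the worst-case order of the gain from combining groups, jointly in the number of groups and the noise level (Theorem 1).
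- **A dimension-free winner-takes-all theorem.** If one group leads by much more than this gain, GroupSAM is asymptotically close to the rule based on that group alone (Theorem 2).
- **Skipped model sizes.** For categorical groups and generic weights, tuning the regularization parameter cannot produce between three and about $\log(1/t)$ groups. For binary groups the upper edge is sharp to first order (Theorem 3 and Section 4.2).

We now discuss related work. Christmann and Hable [3] and Christmann and Zhou [4] prove consistency and rates relative to the best additive risk, without evaluating that risk. Recent selection results [5] show that irrelevant variables are excluded under the squared and logistic losses. Our concern is the loss of relevant groups. Long and Servedio [6] construct distributions on which label noise defeats convex potential minimization, and Rifkin, Pontil and Verri [7] characterize when a linear SVM is constant. Our upper bounds hold for every distribution with independent groups.

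Mathematically, the closest results are the Friedgut–Kalai–Naor (FKN) theorem [8] and its extensions [9, 10]. They treat sums of independent variables that stay near the two points $\pm1$. We need an analogue for sums that stay near the whole interval $[-1,1]$. Table 1 summarizes the differences.

Table 1: Results on additive functions.

| | Premise | Conclusion |
|---|---|---|
| [1] | Bayes hinge risk is approximable additively | Rate to the Bayes risk |
| [3, 4] | Kernel and approximation conditions | Convergence to the best additive risk |
| [8–10] | Sum is close to $\{-1,1\}$ | One summand dominates |
| This paper | Nearly independent groups, noisy labels | Sharp gain over one group, limit rule, skipped sizes |

Section 2 recalls the model and defines the gain. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Complete proofs are in the supplementary material.

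## 2 Group sparse additive machine and its gain

Let $\mathcal X=\mathcal X^{(1)}\times\dots\times\mathcal X^{(d)}$ with $d\ge2$, where each factor is a compact subset of a Euclidean space. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ on $\mathcal X\times\{-1,1\}$. We write $\mathcal R$ for the misclassification error, $\mathcal E(f)=\int(1-yf(x))_+\,d\rho$ for the hinge risk, and $\mathcal E_{\mathbf z}$ for its empirical version. A function is *additive* if it is a sum of measurable functions of single groups. Let $\pi_T$ denote clipping to $[-T,T]$, let $\pi=\pi_1$, and put $\operatorname{sgn}(0)=1$.

Given Mercer kernels $K^{(j)}$, weights $\tau_j>0$ and $\lambda>0$, GroupSAM returns a function $f_{\mathbf z}$ that solves

$$
\min_\alpha\ \mathcal E_{\mathbf z}\Big(\sum_{j=1}^d f^{(j)}\Big)+\lambda\sum_{j=1}^d\tau_j\|\alpha^{(j)}\|_2,\qquad f^{(j)}=\sum_{i=1}^n\alpha_i^{(j)}K^{(j)}(x_i^{(j)},\cdot). \tag{1}
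$$

Group $j$ is *selected* if $\alpha^{(j)}\ne0$. We define the *gain from combining groups* as

$$
G(\rho)=\inf\{\mathcal E(f): f\text{ depends on one group}\}-\inf\{\mathcal E(f): f\text{ is additive}\}.
$$

No choice of kernels, weights or $\lambda$ improves on the best single-group hinge risk by more than $G(\rho)$.

## 3 Bounds on the gain and on the selected groups

**Assumption A.** There are a product probability measure $\mu$ on $\mathcal X$ and constants $t,M>0$ such that $\rho(dx,\pm1)=\rho_\pm(x)\mu(dx)$, with

$$
|\rho_+-\rho_-|\le t,\qquad \rho_\pm\ge Mt .
$$

Put $h=(\rho_+-\rho_-)/t$. In the main example the groups are independent, and arbitrary clean labels are flipped with probability $(1-t)/2$. Then $\mu=\rho_{\mathcal X}$, $h$ is the clean regression function, and $M=(1-t)/(2t)$. If $\rho_{\mathcal X}$ only has a density in $[1/\Lambda,\Lambda]$ with respect to a product measure, then $t$ is multiplied by $\Lambda$ and $M$ is divided by $\Lambda^2$.

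From now on $E$ and the $L^p$ norms refer to $\mu$. Define

$$
h_j=E[h\mid X^{(j)}],\qquad a_j=\|h_j\|_1,\qquad a=\max_j a_j,\qquad v(f)=E(|f|-1)_+ .
$$

Since $\mathcal E(f)\ge Mt\,(1+\|f\|_1)$, only integrable functions have finite risk. For these,

$$
\mathcal E(f)=1-tE[hf]+E\big[\rho_+(f-1)_++\rho_-(-f-1)_+\big]\ \ge\ 1-tJ(f), \tag{2}
$$

where $J(f)=E[hf]-Mv(f)$. The best rule based on group $j$ is $\operatorname{sgn}(h_j)$. Its hinge risk is $1-ta_j$ and its error is $(1-ta_j)/2$.

**Definition 1.** *For $M\ge3$, let $L=\log M$, $k=\min\{d-1,L\}$, $\varepsilon=M^{-1/k}$, and*

$$
\omega_d(M)=\Big(\frac1k+\frac kL\Big)\min\Big\{\varepsilon,\sqrt{\frac\varepsilon k}\Big\}.
$$

Since $\varepsilon\le k/L$, we have $\omega_d(M)\le2/\sqrt{\log M}$ for every $d$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

**Theorem 1.** *Let $d\ge2$ and $M\ge3$. Under Assumption A,*

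$$
G(\rho)\le C\,t\,\omega_d(M).
$$

*Conversely, there is a distribution with independent three-valued groups that satisfies Assumption A with $t=1/(2M+1)$ and has $G(\rho)\ge c\,t\,\omega_d(M)$.*

Table 2: The four regimes of the largest value of $G(\rho)/t$.

| Number of groups | Order |
|---|---|
| $d-1\le\sqrt L$ | $M^{-1/(d-1)}/d$ |
| $d-1\ge\sqrt L$ and $(d-1)\log(d-1)\le L$ | $d\,M^{-1/(d-1)}/L$ |
| $(d-1)\log(d-1)\ge L$ and $d-1\le L$ | $\sqrt d\,M^{-1/(2d-2)}/L$ |
| $d-1\ge L$ | $1/\sqrt L$ |

To describe the fitted classifier we use two more conditions. The covering bound is the one used in [1].

**Assumption B.** For some $s\in(0,2)$ and $c_s>0$, the unit ball of each reproducing kernel Hilbert space $\mathcal H_{K^{(j)}}$ has $\ell_2$-empirical covering numbers $\log\mathcal N_2(\epsilon)\le c_s\epsilon^{-s}$, uniformly over samples. Moreover, $\mathcal H_{K^{(1)}}$ is dense in $C(\mathcal X^{(1)})$.

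**Assumption C.** The first group leads: $\gamma:=a_1-\max_{j>1}a_j>0$.

**Theorem 2.** *Let Assumptions A–C hold and put $g^*=\operatorname{sgn}(h_1)$. Fix the weights, and let $\lambda=\lambda_n$ satisfy $\lambda_n/\sqrt n\to0$ and $\lambda_n n^{(2-s)/(2s)}\to\infty$. The following hold almost surely.*

*(i) If $M\ge3$, then for every $u>0$,*

$$
\limsup_{n\to\infty}\|\pi(f_{\mathbf z})-g^*\|_1\le C\,\omega_d(M)\Big(\frac1\gamma+\frac1u\Big)+2\mu(|h_1|<u).
$$

*(ii) The left side is zero if $h_1\ne0$ almost everywhere and*

$$
M>M_1:=\frac{\max_j\|h_j\|_\infty^{\,d}}{\min\{E(h_1)_+,E(-h_1)_+\}^{d-1}} .
$$

The admissible parameters include the choices $\lambda=n^{-\theta}$ with $0<\theta<\frac{2-s}{2s}$, and so every choice for which [1] obtains a positive rate. The conclusions transfer to the classification error, because

$$
|\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(g^*)|\le t\,\|\pi(f_{\mathbf z})-g^*\|_1 .
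$$

For categorical groups we obtain a finite-sample statement about exact zeros, with no restriction on the size of $\lambda$.

**Theorem 3.** *Let every $\mathcal X^{(j)}$ be finite, and let $|\rho(1|x)-\rho(-1|x)|\le t$ for all $x$. Suppose that, for some $p\in(0,1/2]$, every configuration of every set $I$ of groups has probability at least $p^{|I|}$. Assume*

$$
m:=\Big\lfloor\frac{\log(1/(4t))}{\log(1/p)}\Big\rfloor\ge3,\qquad n\ge\frac8{t^2}\Big(m\log d+\frac1t+\log\frac2\delta\Big).
$$

*Then there is an event of probability at least $1-\delta$ on which the following hold.*

*(i) For all kernels, weights and $\lambda$, if a solution of (1) selects at most $m$ groups, then some solution selects only a subset of them of size at most two.*

*(ii) Fix the kernels and any countable grid of values of $\lambda$. For all $\tau$ outside a Lebesgue-null set that does not depend on the sample, every solution on the grid selects either at most $2$ groups or more than $m$ groups.*

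We compare these results with earlier work in three respects.

*1) Compared with the GroupSAM bound.* There is no conflict with [1], whose approximation condition supplies additive $f_n$ approaching the Bayes hinge risk. Under Assumption A this gives $Mt\,v(f_n)\le\mathcal E(f_n)-\mathcal E(\pi(f_n))\to0$. Proposition 1 below, with its parameter tending to infinity, then yields $\lim\mathcal E(f_n)\ge1-ta$. So in our setting that condition holds only if one group already attains the Bayes risk. Our theorems need no such condition.

*2) Compared with results on independent sums.* The FKN theorems [8–10] do not apply, since a nearly optimal score need not be close to $\pm1$. For Rademacher sums, the scale $1/\sqrt{\log M}$ is suggested by Montgomery-Smith's split into a bounded part and a subgaussian part [11]. The general tail estimates of [12] locate quantiles only up to a constant factor. Such a factor would multiply $a$ and hide the gain, so we must keep the coefficient of $a$ equal to one.

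*3) Compared with related techniques.* Bounded functions with prescribed marginals were studied by Kellerer [13]. Here we estimate how little mass they can have. We also use an $L^1+L^2$ splitting of Johnson–Schechtman type [14] and the stepping stone of [15, 1]. The first step for Theorem 3 is a form of the known link between support vectors and risk [16].

**Proof sketches.** Let

$$
\mathcal B=\Big\{\sum_j g_j(x^{(j)}):\ \sum_j\|g_j\|_\infty\le1\Big\},\qquad D(f)=\inf_{g\in\mathcal B}\|f-g\|_1 .
$$

Combining groups gains nothing on $\mathcal B$, because $\sup_{g\in\mathcal B}E[hg]=a$. The central estimate says that a sum that rarely leaves $[-1,1]$ is close to $\mathcal B$.

**Proposition 1.** *For every product probability measure, every integrable additive $f$ and every $M\ge3$,*

$$
D(f)\le C\,\omega_d(M)+\tfrac M2\,v(f).
$$

Since $E[hf]\le a+D(f)$, this and (2) give the upper bound in Theorem 1. To prove the proposition, we replace $h$ by a function with the same marginals, with $L^1$ norm close to $a$, and with height essentially at most $M$. It is built from products over random subsets of the groups. Theorem 2 adds a stability argument. Theorem 3 reduces (1) to a linear program with two constraints besides nonnegativity.

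## 4 Examples

### 4.1 A leading group

Let $X$ be uniform on $\{-1,1\}^d$, fix $\theta>0$, and flip the clean label

$$
\operatorname{sgn}\Big(\theta x_1+(d-1)^{-1/2}\sum_{j>1}x_j\Big)
$$

with probability $(1-t)/2$. Let $\Phi$ be the standard normal distribution function. As $d\to\infty$, the central limit theorem gives $h_1(\pm1)\to\pm(2\Phi(\theta)-1)$. Symmetry and Bessel's inequality give $a_j\le|Eh|+(d-1)^{-1/2}\to0$ for $j>1$.

By Theorem 2(i), uniformly in large $d$, GroupSAM asymptotically predicts $x_1$ outside a set of probability $O_\theta(1/\sqrt{\log(1/t)})$. Its accuracy on the clean labels is then near $\Phi(\theta)$, which is close to $1/2$ for small $\theta$. An additive rule classifies those labels perfectly.

Exact collapse does not require extreme noise. Let $X$ be uniform on $[-1,1]^d$, with regression function $\sum_j\beta_j\operatorname{sgn}(x_j)$ and $\beta_1>\beta_j>0$ for $j>1$. The condition of Theorem 2(ii) becomes $2^d\beta_1<1-\sum_j\beta_j$. It holds for $\beta=(0.09,0.08,0.08)$, so two of three almost equally useful groups vanish from the limit.

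### 4.2 Sharpness of the skipped band

Let $d\ge3$ be odd and let $X$ be uniform on $\{-1,1\}^d$. Flip the label $\operatorname{sgn}(S)$, where $S=\sum_jx_j$, with probability $(1-t)/2$ for some $t\le1/32$. Use the kernels $\mathbf 1\{x_j=x_j'\}$, and fix $\lambda$ and $\tau$. Here $p=1/2$, $m=\lfloor\log_2(1/t)\rfloor-2$, and $a=E|S|/d\ge1/\sqrt{3d}$.

The function $f=S/(d-2)$ leaves $[-1,1]$ at only two points, so (2) gives

$$
\mathcal E(f)\le1-ta-\tfrac2{d-2}\big(ta-2^{1-d}\big).
$$

This is below $1-ta$ for a suitable $d=\log_2(1/t)+O(\log\log(1/t))$. With probability tending to one, $f$ has a representation with penalty $O(n^{-1/2})$.

By the proof of Theorem 3, a solution with at most two groups is bounded by one. Centering each component at the midpoint of its range shows that it lies in $\mathcal B$. Its objective is therefore at least $1-ta-o(1)$, which is not optimal. Hence, with probability tending to one, every solution selects between $3$ and $d$ groups. So $m$ cannot be increased by more than $O(\log\log(1/t))$.

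## 5 Conclusion

We determined how much an additive hinge classifier can gain from combining nearly independent groups under label noise. The gain is $o(t)$ uniformly in the number of groups, so a clearly leading group takes over. For categorical groups, a range of model sizes is skipped.

The results concern exact minimizers of (1). When groups nearly tie, a small gain in hinge risk does not exclude a large gain in accuracy. We leave open the case of continuous groups with $\lambda$ of order $\sqrt n$.

# Supplementary Material

## S1 Technical proof of Theorem 1

Write $\omega=\omega_d(M)$. By Fubini's theorem, an integrable additive function has integrable components.

### S1.1 Splitting the marginals

**Lemma 1.** *Let $|h|\le1$, $H=\max_j\|h_j\|_\infty$ and $A^\pm=(a\pm Eh)/2$. There are functions $P_j^\pm:\mathcal X^{(j)}\to[0,H]$ with*

$$
P_j^+-P_j^-=h_j,\qquad EP_j^\pm=A^\pm,\qquad \sum_j\operatorname{Var}P_j^\pm\le1 .
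$$

**Proof.** Since $a_j\le a\le H$, there is $\theta_j\in[0,1]$ with $(1-\theta_j)a_j+\theta_jH=a$. Set

$$
P_j^\pm=\tfrac12\big((1-\theta_j)|h_j|+\theta_jH\pm h_j\big).
$$

The range, difference and mean are as stated. Each $P_j^\pm$ is a 1-Lipschitz function of $h_j$, so its variance is at most $\operatorname{Var}h_j$. Bessel's inequality gives $\sum_j\operatorname{Var}h_j\le\operatorname{Var}h\le1$. □

### S1.2 Truncation error estimate

**Lemma 2.** *Let $M\ge3$ and $V\ge1$. Suppose $w\ge0$ and $E[w^2\mid X^{(j)}]\le V$ for all $j$. Then every integrable additive $f$ satisfies*

$$
E\big[(w-M)_+|f|\big]\le C\,\frac{V\log M}{M}\,\|f\|_1 .
$$

**Proof.** Normalize $\|f\|_1=1/14$. Write $f=Ef+\sum_j\xi_j$ with centered components, and let $Z=(\sum_j\xi_j^2)^{1/2}$. Khinchine's inequality and symmetrization give $EZ\le2\sqrt3\,E|\sum_j\xi_j|\le1/2$.

Since $1-e^{-Z^2}\le Z$, independence yields

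$$
\tfrac12\le\prod_jEe^{-\xi_j^2}\le\exp\Big(-\sum_jE\big(1-e^{-\xi_j^2}\big)\Big).
$$

Hence $\sum_jE[\xi_j^2\mathbf 1_{|\xi_j|\le1}]\le(\log2)/(1-e^{-1})\le2$.

The events $\{|\xi_j|>1,\ \max_{i\ne j}|\xi_i|\le1\}$ are disjoint, and $\mu(\max_{i\ne j}|\xi_i|\le1)\ge\mu(Z\le1)\ge1/2$. Hence $\sum_jE[|\xi_j|\mathbf 1_{|\xi_j|>1}]\le2EZ\le1$.

Center the small and large parts of each $\xi_j$ separately. This gives $f=Ef+U+\sum_j\zeta_j(X^{(j)})$, where $\sum_j\|\zeta_j\|_1\le2$. The term $U$ has variance at most $2$ and is a sum of independent centered variables bounded by $2$. By Bernstein's inequality, $\mu(|U|>u)\le2e^{-u/2}$ for $u\ge6$. Therefore $E(|U|-6\log M)_+^2\le16M^{-3}$.

Let $\bar w=(w-M)_+\le\min\{w,w^2/M\}$. Then $E[\bar w\mid X^{(j)}]\le V/M$ and $E\bar w^2\le V$. By Cauchy–Schwarz,

$$
E[\bar w|f|]\le(3+6\log M)\frac VM+4\sqrt V\,M^{-3/2},
$$

which proves the claim. □

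### S1.3 Functions with prescribed marginals

**Lemma 3.** *There is a universal $M_0$ with the following property. Let $M\ge M_0$, and let $P_j:\mathcal X^{(j)}\to[0,1]$ have a common mean $A$ and satisfy $\sum_j\operatorname{Var}P_j\le1$. Then there are a bounded $w\ge0$ and a constant $\sigma\in[0,C\omega]$ such that*

$$
E[w\mid X^{(j)}]=P_j+\sigma\ \text{ for all } j,\qquad E\big[(w-M)_+|f|\big]\le C\omega\|f\|_1 \tag{3}
$$

*for every integrable additive $f$.*

**Proof.** If $A=0$, take $w=0$ and $\sigma=0$. Assume $A>0$.

*Case 1: $d-1\ge L$.* Here $\omega\asymp L^{-1/2}$. Take $\sigma=2/\sqrt L$ and $w=(A+\sigma)^{1-d}\prod_j(P_j+\sigma)$. The marginals are correct, and

$$
E[w^2\mid X^{(j)}]=(P_j+\sigma)^2\prod_{i\ne j}\Big(1+\frac{\operatorname{Var}P_i}{(A+\sigma)^2}\Big)\le9e^{1/\sigma^2}=9M^{1/4}.
$$

Lemma 2 gives (3).

In the remaining cases $k=d-1<L$. Put $\ell=L/k>1$, so that $\varepsilon=e^{-\ell}$. For $1\le r\le d$ define

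$$
w_r=\frac{dA}{r}\binom dr^{-1}\sum_{|I|=r}\ \prod_{i\in I}\frac{P_i}{A},\qquad \sigma_r=A\Big(\frac dr-1\Big).
$$

A fraction $r/d$ of the sets $I$ contain $j$, so $E[w_r\mid X^{(j)}]=P_j+\sigma_r$. Also $w_r\le(d/r)A^{1-r}$, and in particular $w_1\le d\le M$. Note that $\sigma_d=0$. We will use the elementary bound

$$
\chi^2\Big(\chi-1+\frac1k\Big)e^{-(\chi-1)\ell/8}\le C\Big(\frac1\ell+\frac1k\Big)\qquad(\chi\ge1). \tag{4}
$$

*Case 2: $\varepsilon\le1/k$.* Take the largest $r\le d$ with $(d/r)A^{1-r}\le M$. Then $w_r\le M$, so it remains to bound $\sigma_r$ when $r<d$. Put $\chi=k/r\ge1$. Maximality and $d/(r+1)\le\chi$ give

$$
A<\Big(\frac d{r+1}\Big)^{1/r}M^{-1/r}\le\chi\,\varepsilon\,e^{-(\chi-1)\ell}.
$$

Since $d/r-1=\chi-1+\chi/k$, (4) yields $\sigma_r\le C\varepsilon(1/\ell+1/k)=C\omega$.

*Case 3: $\varepsilon>1/k$.* Now $\ell<\log d$, $L\le d^2$ and $\omega\ge d^{-2}$. Put $\nu=1+1/(dA^2)$ and $N=M/d^6$. Since $d\le L+1$, we can choose $M_0$ so that $N\ge\sqrt M$. Take the largest $r\in\{1,\dots,d\}$ with $\nu^r\le N$, or $r=1$ if there is none.

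If there is none, then $w_r\le M$. Otherwise, Jensen's inequality followed by Maclaurin's inequality gives

$$
E[w_r^2\mid X^{(j)}]\le d^2\binom dr^{-1}\sum_{|I|=r}\prod_{i\in I}\Big(1+\frac{\operatorname{Var}P_i}{A^2}\Big)\le d^2\nu^r\le\frac M{d^4}.
$$

Lemma 2 then gives the second part of (3), because $L/d^4\le\omega$.

It remains to bound $\sigma_r$ when $r<d$, in which case $\nu^{r+1}>N$. Put $\chi=d/(r+1)\ge1$ and $\ell'=(\log N)/d$. Then

$$
\ell'\ge\frac\ell4,\qquad \ell-\ell'=\frac{\ell+6\log d}{d}\le3 .
$$

Since $\nu>e^{\chi\ell'}\ge e^{1/4}$, we have $\nu-1\ge\nu/5$. Therefore

$$
A=\big(d(\nu-1)\big)^{-1/2}\le\sqrt{5/d}\;e^{-\chi\ell'/2}\le C\sqrt{\varepsilon/k}\;e^{-(\chi-1)\ell/8}.
$$

Finally, $d/r-1=\chi-1+\chi/r\le\chi-1+2\chi^2/d$, so (4) gives $\sigma_r\le C\omega$. □

### S1.4 Proof of Proposition 1 and the upper bound

Let $M\ge M_0$, and let $h$ be any function with $|h|\le1$. Apply Lemma 3 to the two families of Lemma 1, obtaining $w^\pm$ and $\sigma^\pm$. The function $w^+-w^--\sigma^++\sigma^-$ has marginals $h_j$, so its integral against an additive $f$ equals $E[hf]$. Pointwise,

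$$
\pm w^\pm f\le w^\pm+M(\pm f-1)_++(w^\pm-M)_+|f| .
$$

Since $Ew^++Ew^-=a+\sigma^++\sigma^-$, we obtain

$$
E[hf]\le a+Mv(f)+C\omega(1+\|f\|_1).
$$

Now $\|f\|_1\le1+v(f)$ and $\omega\le2$. After enlarging $M_0$, this gives $E[hf]-a\le C\omega+2Mv(f)$. The set $\mathcal B$ is convex, so the Hahn–Banach theorem yields

$$
D(f)=\sup_{|h|\le1}\Big(E[hf]-\sup_{g\in\mathcal B}E[hg]\Big)\le C\omega+2Mv(f).
$$

For $M\ge4M_0$, apply this with $M/4$ in place of $M$. The replacement changes $L$ and $k$ by bounded factors, and it changes $L/k$ by at most $\log4$. Thus $\omega_d(M/4)\le C\omega_d(M)$, and the proposition follows.

For $3\le M<4M_0$ we have $\omega\ge c$, and the bound $D(f)\le\|f\|_1\le1+v(f)$ suffices.

Finally, $J(f)\le a+D(f)-Mv(f)\le a+C\omega$. By (2), $G(\rho)\le Ct\omega$. □

### S1.5 Proof of the lower bound

Define

$$
q=\lfloor k\rfloor+1,\qquad u=1+\Big\lfloor\frac{(q-1)^2}{4L}\Big\rfloor,\qquad r=q-u,\qquad p=2^{-8}M^{-1/r}.
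$$

Then $2\le q\le d$ and $q-1\le L$. The integer $r$ is at least $3(q-1)/4$, hence at least $q/2$. Moreover,

$$
\frac Lr-\frac L{q-1}=\frac{L(u-1)}{r(q-1)}\le\frac12,\qquad \frac L{q-1}-\frac Lk\le1 .
$$

Thus $p\ge c\varepsilon$. The definition of $u$ also gives $u/q\ge c(1/k+k/L)$.

Let the groups be independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. Put

$$
S=\sum_{j\le q}X^{(j)},\qquad h=\mathbf 1_{S>0}-\mathbf 1_{S<0},\qquad \rho_\pm=\frac{1\pm th}2,\qquad t=\frac1{2M+1}.
$$

Then $Mt\le\rho_\pm\le2Mt$. For $j\le q$ the function $h_j$ is odd and nondecreasing, and for $j>q$ it vanishes. Hence $a=E[hX^{(1)}]=E|S|/q$. By Hölder's inequality,

$$
a\ge\frac{(ES^2)^{3/2}}{q\,(ES^4)^{1/2}}\ge\frac p{\sqrt{1+3qp}}\ge\frac12\min\Big\{p,\sqrt{\frac pq}\Big\}\ge\frac p{2\sqrt q}.
$$

Take $f=S/r$, so that $E[hf]=a+au/r$. The event $|f|>1$ requires at least $r+1$ nonzero summands, so $v(f)\le(u/r)\,2^qp^{r+1}$. Since $Mp^r\le2^{-4q}$,

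$$
2Mv(f)\le\frac ur\,2^{1-3q}p\le\frac ur\cdot\frac a2 .
$$

The identity in (2) now gives $G(\rho)/t\ge au/(2r)\ge c\,\omega$. □

## S2 Technical proof of Theorem 2

### S2.1 Hypothesis and sample error estimates

**Lemma 4.** *Almost surely, $\limsup_n\mathcal E(\pi_T(f_{\mathbf z}))\le1-ta$ for every integer $T\ge1$.*

**Proof.** Fix $f_0\in\mathcal H_{K^{(1)}}$ and $\eta>0$. By SVM duality, the minimizer of $\mathcal E_{\mathbf z}(f)+\eta\|f\|_{K^{(1)}}^2$ has a kernel expansion with coefficients bounded by $1/(2n\eta)$. Using it as a competitor in (1) gives

$$
\mathcal E_{\mathbf z}(\pi_T(f_{\mathbf z}))\le\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_0)+\eta\|f_0\|_{K^{(1)}}^2+\frac{\lambda_n\tau_1}{2\eta\sqrt n}.
$$

Let $n\to\infty$. Then, along sequences, let $\eta\to0$ and $f_0\to g^*$ in $L^1(\rho_{\mathcal X})$. We obtain $\limsup_n\mathcal E_{\mathbf z}(\pi_T(f_{\mathbf z}))\le1-ta$ almost surely.

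Let $\kappa^2$ bound all the kernels. Comparison with $\alpha=0$ shows that each component of $f_{\mathbf z}$ has kernel norm at most $R_n=\kappa\sqrt n/(\lambda_n\min_j\tau_j)$. Over such additive functions, the losses $(1-y\pi_T(f)(x))_+$ are bounded by $1+T$. Their log covering numbers are at most $dc_s(dR_n/\epsilon)^s$.

By symmetrization and Dudley's entropy integral, the expected uniform deviation between empirical and true risk is $O((1+R_n^{s/2})/\sqrt n)$. This tends to zero by the condition on $\lambda_n$. McDiarmid's inequality and the Borel–Cantelli lemma make the convergence almost sure. □

### S2.2 Clipping error estimate

Clipping destroys additivity, but clipping at a high level almost preserves it.

**Lemma 5.** *Let $f$ be additive, let $F=\pi_T(f)$, and suppose $\|F\|_1\le B$. There is a bounded additive $\tilde f$ with $\|F-\tilde f\|_1\le16\,d\,B^{3/2}T^{-1/2}$.*

**Proof.** Write $f=\sum_jf^{(j)}$, and draw $x,x'$ independently from $\mu$. Put $b=f(x')$, $\beta_j=f^{(j)}(x^{(j)})-f^{(j)}(x'^{(j)})$ and $\phi_j=\sum_{i<j}\beta_i$. For fixed $x'$, the function

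$$
\tilde f(x)=\pi_T(b)+\sum_j\big(\pi_T(b+\beta_j)-\pi_T(b)\big)
$$

is bounded and additive. Telescoping gives $F(x)-\tilde f(x)=\sum_j\Delta_j$, where

$$
\Delta_j=\pi_T(b+\phi_j+\beta_j)-\pi_T(b+\phi_j)-\pi_T(b+\beta_j)+\pi_T(b).
$$

Each of the four arguments has the law of $f$, and $\mu(|f|>u)\le B/u$ for $u\le T$. Since $\Delta_j=0$ unless some argument is clipped, $\Pr(\Delta_j\ne0)\le4B/T$.

The map $\pi_T$ is monotone and 1-Lipschitz, so $|\Delta_j|\le\min\{|\phi_j|,|\beta_j|,2T\}$. The variables $\phi_j$ and $\beta_j$ are independent. For $u<2T$, each exceeds $u$ in absolute value with probability at most $4B/u$. Therefore

$$
E_{x,x'}|\Delta_j|\le\int_0^\infty\min\Big\{\frac{4B}T,\frac{16B^2}{u^2}\Big\}du=16B^{3/2}T^{-1/2}.
$$

Sum over $j$, and choose an $x'$ that does at least as well as the average. □

### S2.3 Proof of Theorem 2

Fix a sample sequence for which Lemma 4 holds. A diagonal argument gives $T_n\to\infty$ such that $F_n=\pi_{T_n}(f_{\mathbf z})$ satisfies $\limsup_n\mathcal E(F_n)\le1-ta$. In particular, $\|F_n\|_1$ is bounded. Lemma 5 provides bounded additive $f_n$ with $\|F_n-f_n\|_1\to0$. The functional $J$ is Lipschitz on $L^1(\mu)$, so (2) gives

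$$
E[hf_n]\ge J(f_n)\ge a-o(1). \tag{5}
$$

Let $\bar D=\limsup_nD(f_n)$. For each $n$ choose $g=\sum_jg_j\in\mathcal B$ with $\|f_n-g\|_1\le\bar D+o(1)$. Put $\beta=\sum_{j>1}\|g_j\|_\infty$ and $\psi=1-\beta-g^*g_1\in[0,2]$. Then

$$
a-\bar D-o(1)\le E[hg]\le(1-\beta)a-E[|h_1|\psi]+\beta(a-\gamma).
$$

Hence $\beta\gamma+E[|h_1|\psi]\le\bar D+o(1)$. We also have

$$
|g-g^*|=1-g^*g\le\psi+2\beta,\qquad E\psi\le\frac{E[|h_1|\psi]}u+2\mu(|h_1|<u).
$$

Since $|\pi(f_{\mathbf z})-g^*|\le|F_n-g^*|$, it follows that

$$
\limsup_n\|\pi(f_{\mathbf z})-g^*\|_1\le\bar D\Big(1+\frac2\gamma+\frac1u\Big)+2\mu(|h_1|<u). \tag{6}
$$

*Part (i).* Proposition 1 gives $J(f_n)\le a+C\omega-\frac M2v(f_n)$. By (5), $\frac M2v(f_n)\le C\omega+o(1)$. A second use of Proposition 1 gives $\bar D\le C\omega$. Insert this in (6) and use $\gamma\le1$.

*Part (ii).* In Lemma 1 we have $A^\pm=E(\pm h_1)_+$. Both are positive, because $a_1>a_2\ge|Eh|$. The functions $w^\pm=(A^\pm)^{1-d}\prod_jP_j^\pm$ have marginals $P_j^\pm$ and are bounded by $M_1$. Hence

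$$
E[hf_n]=E[(w^+-w^-)f_n]\le a+M_1v(f_n).
$$

By (5), $(M-M_1)v(f_n)\to0$. Proposition 1 with an arbitrarily large parameter gives $\bar D=0$. Let $u\to0$ in (6). □

## S3 Technical proof of Theorem 3

**The event.** We have $p^m\ge4t$ and $t\le1/32$. There are at most $d^m$ nonempty sets $I$ of at most $m$ groups, and each has at most $1/(4t)$ configurations. Apply Hoeffding's inequality and a union bound. With probability at least $1-\delta$, every event determined by the label and one such $I$ has empirical frequency within $t/4$ of its probability. This has two consequences for each $I$.

(a) Every pair of a configuration and a label has frequency at least $2t(1-t)-t/4>3t/2$.

(b) Every classifier based on $I$ has training error at least $1/2-3t/4$. In each configuration the total hinge loss is at least twice the minority count. So every function of these groups has empirical hinge risk at least $1-3t/2$.

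**Part (i).** Let $\alpha$ be a solution whose selected set $I$ satisfies $1\le|I|\le m$. Let $f=\sum_{j\in I}f^{(j)}$ be its score and $\lambda\Omega$ its penalty. The objective at $\theta\alpha$ is minimal at $\theta=1$, so its left derivative there is nonpositive:

$$
\lambda\Omega\le\frac1n\sum_{i:\,y_if(x_i)\le1}y_if(x_i).
$$

Adding $\mathcal E_{\mathbf z}(f)$ and using (b) gives

$$
1-\frac{3t}2\le\mathcal E_{\mathbf z}(f)+\lambda\Omega\le\frac1n\#\{i:y_if(x_i)\le1\}.
$$

If $|f|>1$ at some configuration, then by (a) more than $3tn/2$ sample points would have margin above one, which contradicts this bound. Hence $|f|\le1$ at every configuration.

The all-ones vector therefore belongs to the polyhedron

$$
Q=\Big\{\theta\in[0,\infty)^I:\ \sum_{j\in I}\theta_j\max f^{(j)}\le1,\quad \sum_{j\in I}\theta_j\min f^{(j)}\ge-1\Big\}.
$$

For $\theta\in Q$ the score $\sum_j\theta_jf^{(j)}$ stays in $[-1,1]$. So the objective at $(\theta_j\alpha^{(j)})_j$ is affine in $\theta$ on $Q$, and it is minimal at the all-ones vector. Since $Q$ contains no line, the minimum is also attained at a vertex. A vertex has $|I|$ linearly independent active constraints, so at most two of its coordinates are nonzero. It gives the required solution.

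**Part (ii).** Fix the sample and $\lambda$. The optimal value of (1) is a finite concave function of $\tau\in(0,\infty)^d$, so it is differentiable almost everywhere. For every solution, $(\lambda\|\alpha^{(j)}\|_2)_j$ is a supergradient of this function. At a point of differentiability, all solutions therefore select the same groups.

There are only countably many possible samples and grid values, so a single null set of weights covers all of them. Outside this set, part (i) forces every solution with at most $m$ groups to have at most two. □
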